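# A Short Proof That Stochastic Stratifying Finds the Optimal Strata

Claude

*Autonomous unpublished manuscript*

**Abstract**

The SGD-RS method of Liu *et al.* [2020] builds its sampling strata by running mini-batch $k$-means on component gradients. Its central guarantee says that, with high probability, the expected number of misplaced instances after $\tau$ rounds is $O(1/\tau)$. The existing proof rests on a martingale analysis of stochastic $k$-means. We give an elementary, self-contained proof. The hypotheses already force every cluster to be narrower than every gap between clusters, so a correctly seeded run never makes a wrong assignment. This gives an exact formula for the expected error, which decays exponentially, and a higher success probability.

## 1 Introduction

Stratified sampling lowers the variance of mini-batch Stochastic Gradient Descent (SGD) by drawing separately from groups of similar instances. SGD-ss [Zhao and Zhang, 2014] forms these groups once, from the feature vectors. SGD-RS [Liu *et al.*, 2020] forms them from the current gradients and rebuilds them when a test detects a mixed group. Its advantage depends on Theorem 3 of that paper, which says that the rebuilding procedure finds the optimal strata. We take this as the main theorem, since the convergence rates for optimal strata follow from standard SGD arguments.

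The only proof we know is the one that Liu *et al.* outline, with details deferred to a long version. It bounds the number of misplaced instances by the error of the centroids, and then invokes the centroid convergence theorem of Tang and Monteleoni [2016b]. That theorem in turn combines a seeding guarantee [Tang and Monteleoni, 2016a], a local stability analysis of Lloyd's iteration, a martingale large deviation bound, and a stochastic approximation recursion.

A separate line of work treats strongly separated data by elementary means. Single linkage respects strictly separated clusters [Balcan *et al.*, 2008]. Ackerman and Dasgupta [2014] analyze sequential $k$-means when the convex hulls of the clusters are well separated and the initial sample meets every cluster. Kłopotek and Kłopotek [2017] give a related result for separated balls. These are the closest precedents for our argument, and the use of convex hulls comes from Ackerman and Dasgupta.

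Our new observation is that the theorem of Liu *et al.* belongs to this elementary setting. Its clusterability assumptions alone allow distant outliers, but its upper bound on the seed sample size excludes them. The contributions are as follows.

- We prove the main theorem under its original hypotheses, with a stronger conclusion. The whole proof is Lemma 1 and Theorem 2, and it uses no outside result.
- The same lemma gives a short proof of the imported centroid bound, although the main proof no longer needs it.

For completeness, we also treat the reconstructing condition and the SGD rates. The rates need a qualification, which Section 4.3 explains.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $[n]=\{1,\dots,n\}$. Samples are drawn independently with replacement and counted with multiplicity.

## 2 Preliminaries

The task is to minimize $f=\frac1n\sum_{s=1}^n f_s$ over a closed convex set $W\subseteq\mathbb R^d$, with minimizer $\mathbf w^*$. At the iterate $\mathbf w^t$, put $\mathbf g_s=\nabla f_s(\mathbf w^t)$. We omit the superscript $t$ while the iterate is fixed.

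Let $A=(A_1,\dots,A_k)$ partition $[n]$ into $k\ge2$ strata, and let $B_i$ consist of $b_i$ uniform draws from $A_i$. Empty strata are skipped. For a nominal batch size $b$, the gradient estimate and its variance surrogate are

$$
\hat\nabla f=\frac1n\sum_{i}\frac{|A_i|}{b_i}\sum_{s\in B_i}\mathbf g_s,
\qquad
\hat V(A)=\frac1{nb}\sum_{i}\sum_{s\in A_i}\|\mathbf g_s-\mathbf g_{A_i}\|^2, \tag{1}
$$

where $\mathbf g_{A_i}$ is the mean gradient over $A_i$. Thus $\hat V$ is a multiple of the $k$-means cost.

## 3 Method

This section recalls the two procedures of Liu *et al.* [2020].

### 3.1 Constructing Strata

**Algorithm 1 (Stochastic Stratifying).** The inputs are initial strata $A^0$, sample sizes $\beta_0,\beta\ge1$, and learning rates $\lambda_i^\tau$.

1. Draw a uniform sample $S_0$ of $\beta_0$ indices and run single linkage on their gradients. That is, start from singletons and merge the two components at least distance until $k$ remain. Let $\mathbf c_1^0,\dots,\mathbf c_k^0$ be the component means.
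2. In each round $\tau=0,1,\dots$, draw $\beta$ uniform indices. Move each drawn index $s$ to the stratum $i$ whose centroid $\mathbf c_i^\tau$ is nearest to $\mathbf g_s$.
3. End the round by setting $\mathbf c_i^{\tau+1}=(1-\lambda_i^\tau)\mathbf c_i^\tau+\lambda_i^\tau\hat{\mathbf c}_i$, where $\hat{\mathbf c}_i$ is the mean of the gradients just assigned to $i$. If there are none, leave the centroid unchanged.

We write $A^\tau$ for the strata after $\tau$ rounds.

### 3.2 Reconstructing Condition

**Algorithm 2 (SGD-RS, with step size $\eta$).** For $t=0,\dots,N-1$:

1. Draw the batches $B_i$ from the current strata. Let $D_i$ consist of a prescribed positive number of the draws in $B_i$.
2. The test *fires* if some $D_i$ contains two indices whose gradients are at least $\epsilon^t$ apart. In that case, run Algorithm 1 and draw new batches.
3. Set $\mathbf w^{t+1}=\Pi_W(\mathbf w^t-\eta\hat\nabla f)$, where $\Pi_W$ is the projection onto $W$.

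The output $\tilde{\mathbf w}$ is chosen uniformly from $\mathbf w^0,\dots,\mathbf w^{N-1}$.

## 4 Theoretical Analysis

### 4.1 Algorithm 1 Finds the Optimal Strata

Let $T=(T_1,\dots,T_k)$ be the ground truth, a partition into nonempty clusters that minimizes $\hat V$. Let $n_i=|T_i|$, let $\boldsymbol\mu_i$ be the mean gradient over $T_i$, and put

$$
\phi_i=\sum_{s\in T_i}\|\mathbf g_s-\boldsymbol\mu_i\|^2,\qquad
R_i=\max_{s\in T_i}\|\mathbf g_s-\boldsymbol\mu_i\|.
$$

Write $\phi=\sum_i\phi_i$, $R=\max_iR_i$ and $p=\min_i n_i/n$. The following assumptions are those of Liu *et al.*

**Assumption 1 (margin).** *There is $\delta>0$ such that, for all $i\ne j$ and $s\in T_i$, the projection of $\mathbf g_s$ on the line through $\boldsymbol\mu_i$ and $\boldsymbol\mu_j$ is nearer to $\boldsymbol\mu_i$ than to $\boldsymbol\mu_j$ by at least $\delta$.*

**Assumption 2 (clusterability).** *For some $a\in(0,1)$ and $F\ge\max\{64,\frac{5a+5}{256a},\max_{i,j}\frac{n_i}{n_j}\}$,*

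$$
\delta\ge F\sqrt\phi\,\big(n_i^{-1/2}+n_j^{-1/2}\big)\qquad\text{for all } i\ne j.
$$

Their theorem also prescribes the parameters. For $\xi\in(0,1)$, the seed sample size satisfies

$$
\frac1p\ln\frac{2k}{\xi}<\beta_0<\frac\xi2\exp\Big(2\big(\tfrac F4-1\big)^2\omega^2\Big). \tag{2}
$$

For $\theta\in(0,1/e]$, the learning rates are $\lambda_i^\tau=c'/(\tau_0+\tau)$, where

$$
\beta>\frac{\ln(1-\sqrt a)}{\ln(1-\frac{4p}5)},\qquad
c'>\frac1{1-\sqrt a-(1-\frac{4p}5)^\beta},\qquad
\tau_0\ge768\,c'^2\Big(1+\frac{16}{F^2}\Big)^2n^2\ln^2\frac1\theta. \tag{3}
$$

The first condition puts the denominator of the second in $(0,1)$. Hence $c'>1$, $\tau_0\ge 2c'^2$ and $0<\lambda_i^\tau\le\frac12$.

Liu *et al.* do not define $\omega$. It stands for the parameter $w_{\min}$ of Tang and Monteleoni [2016a; 2016b], the least ratio of a cluster's average spread to its maximal spread. We give its normalization from memory: $\omega=\min_i\phi_i/(n_iR_i^2)\le1$, reading $0/0$ as $1$. We use only the consequence

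$$
\omega R_i\le\sqrt{\phi/n_i}\qquad\text{for all } i, \tag{4}
$$

which also holds if spread is measured by unsquared distances.

The number of misplaced indices is

$$
Z_\tau=\sum_{i}\sum_{j\ne i}|T_i\cap A_j^\tau|.
$$

Cluster labels are arbitrary, so we number the clusters to match the seeds. Theorem 3 of Liu *et al.* asserts that, under Assumptions 1 and 2 and conditions (2) and (3), $\mathbb E Z_\tau=O(1/\tau)$ with probability at least $(1-\xi)(1-\theta)(1-\nu^\tau)$, where $\nu^\tau=O(k/\tau)$. As in [Tang and Monteleoni, 2016b], this means that the expectation is conditioned on an event of that probability.

Let $K_i$ be the convex hull of $\{\mathbf g_s:s\in T_i\}$.

**Lemma 1.** *Under Assumptions 1 and 2 and condition (2), for all $i$ and all $j\neq l$,*

$$
\operatorname{diam}K_i\le 2R<\delta\le\operatorname{dist}(K_j,K_l).
$$

*Proof.* The first inequality holds because $K_i$ lies in the ball of radius $R$ about $\boldsymbol\mu_i$.

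For the last, project on the line through $\boldsymbol\mu_j$ and $\boldsymbol\mu_l$. By Assumption 1, the two clusters land on opposite sides of the midpoint, each at least $\delta/2$ from it. So do their convex hulls.

For the middle one, note that $\beta_0\ge1$ and $\xi<1$. The upper bound in (2) therefore gives $2<\exp\big((F\omega)^2/8\big)$, so $F\omega>\sqrt{8\ln2}>2$. If $R=0$ there is nothing to prove. Otherwise choose $i$ with $R_i=R$. By Assumption 2 and (4),

$$
\delta\ge F\sqrt{\phi/n_i}\ge F\omega R>2R. \qquad\blacksquare
$$

**Theorem 2 (main theorem).** *Let Assumptions 1 and 2 and condition (2) hold. Take any $A^0$, any $\beta\ge1$ and any learning rates in $[0,1]$. The event $\mathcal E$ that $S_0$ meets every cluster has probability greater than $1-\xi/2$. On $\mathcal E$, for every $\tau\ge1$,*

$$
\mathbb E[Z_\tau\mid S_0]=Z_0\Big(1-\frac1n\Big)^{\beta\tau}\le ne^{-\beta\tau/n}\le\frac{n^2}{\beta\tau}. \tag{5}
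$$

*Proof.* By a union bound and (2), $S_0$ misses some cluster with probability at most $ke^{-p\beta_0}<\xi/2$. Fix a sample $S_0$ that misses none.

*Each hull receives one seed.* Suppose single linkage has more than $k$ components, each inside a hull. Two of them share a hull, so they are less than $\delta$ apart by Lemma 1. Components in different hulls are at least $\delta$ apart, so the next merge stays inside a hull. Every hull contains a sampled point, so the final $k$ components lie one in each hull. Number the clusters so that $\mathbf c_i^0\in K_i$.

*Every assignment is correct.* Suppose $\mathbf c_i^\tau\in K_i$ for all $i$. For $s\in T_i$ and $j\ne i$, Lemma 1 gives

$$
\|\mathbf g_s-\mathbf c_i^\tau\|<\delta\le\|\mathbf g_s-\mathbf c_j^\tau\|.
$$

Every index drawn in round $\tau$ thus goes to its own stratum. Then $\mathbf c_i^{\tau+1}$ is a convex combination of points of $K_i$, so it lies in $K_i$. By induction this holds in every round.

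*Counting.* An index is therefore misplaced after $\tau$ rounds exactly when it began misplaced and was never drawn. It escapes all $\beta\tau$ draws with probability $(1-1/n)^{\beta\tau}$. Summing over indices gives the equality in (5). The inequalities follow from $Z_0\le n$ and $e^{-x}\le1/x$. $\blacksquare$

The learning rates in (3) lie in $[0,1]$, and $1-\xi/2>(1-\xi)(1-\theta)(1-\nu^\tau)$. Hence Theorem 2 contains Theorem 3 of Liu *et al.* It also gives an explicit running time: by Markov's inequality, $A^\tau=T$ with probability at least $1-\xi$ once $\beta\tau\ge n\ln(2n/\xi)$.

**Remark.** Any proof must use the upper bound in (2). On the real line, let $T_1$ have $m=10^6$ gradients at $0$, and let $T_2$ have $m-1$ gradients at $1$ and one at $4$. Then $\phi<9$ and $\delta=1-3/m$, so both assumptions hold with $F=64$. As $\beta_0\to\infty$, the seed sample contains all three values with probability tending to one. Single linkage then joins $0$ with $1$. One centroid stays in $[0,1]$ and the other stays at $4$, so the algorithm converges to the wrong strata.

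The centroid bound that Liu *et al.* import as their Lemma 2 now follows quickly.

**Proposition 3.** *Under Assumptions 1 and 2 and conditions (2) and (3), for every $i$,*

$$
\mathbb E\big[\|\mathbf c_i^\tau-\boldsymbol\mu_i\|^2\mid\mathcal E\big]\le\frac{\tau_0R_i^2}{\tau_0+\tau}.
$$

*Proof.* Call the left side $e_\tau$, and put $u=\tau_0+\tau$ and $\lambda=c'/u\le\frac12$. Since all assignments are correct, centroid $i$ is updated with probability $q=1-(1-n_i/n)^\beta$, independently of the past. By (3), $qc'>1$. Given the past and that an update occurs, $\hat{\mathbf c}_i$ has mean $\boldsymbol\mu_i$ and lies within $R_i$ of it. Hence

$$
e_{\tau+1}\le\big(1-q\lambda(2-\lambda)\big)e_\tau+\lambda^2R_i^2
\le\Big(1-\frac3{2u}\Big)e_\tau+\frac{\tau_0R_i^2}{2u^2}.
$$

We have $e_0\le R_i^2$. If $e_\tau\le\tau_0R_i^2/u$, then $e_{\tau+1}\le\tau_0R_i^2(u-1)/u^2\le\tau_0R_i^2/(u+1)$. $\blacksquare$

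### 4.2 Reconstructing Condition

Liu *et al.* require a threshold $\epsilon\le\delta$. By Lemma 1 it can also be taken above $2R$, and their Lemma 4 then holds with equality.

**Lemma 4.** *Assume the hypotheses of Lemma 1 and $\epsilon\le\delta$. The probability that the test does not fire is at most*

$$
\prod_{i:\,A_i\ne\emptyset}\ \sum_{j=1}^k\Big(\frac{|A_i\cap T_j|}{|A_i|}\Big)^{|D_i|}.
$$

*If also $\epsilon>2R$, equality holds, and the test never fires on the ground truth strata.*

*Proof.* The product is the probability that each $D_i$ lies within a single cluster. By Lemma 1, this event is necessary for the test not to fire when $\epsilon\le\delta$, and sufficient when $\epsilon>2R$. $\blacksquare$

### 4.3 Convergence Rates

Liu *et al.* leave the sizes $b_i$ unspecified. Their surrogate is the variance under proportional allocation, so we take $b_i=\lceil b|A_i|/n\rceil$. The variance formula below appears in [Zhao and Zhang, 2014].

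**Lemma 5.** *For fixed strata $A$, the estimate $\hat\nabla f$ is unbiased, with variance at most $\hat V(A)$. Suppose also that the feature vectors satisfy $\|\mathbf g_r-\mathbf g_s\|\le L\|\mathbf x_r-\mathbf x_s\|$ within each stratum, as in SGD-ss. Then, with $\mathbf x_{A_i}$ the mean feature vector over $A_i$,*

$$
\hat V(T)\le\hat V(A)\le\frac{L^2}{nb}\sum_i\sum_{s\in A_i}\|\mathbf x_s-\mathbf x_{A_i}\|^2.
$$

*Proof.* Each draw from $A_i$ has mean gradient $\mathbf g_{A_i}$, which gives unbiasedness. By independence, the variance is

$$
\frac1{n^2}\sum_i\frac{|A_i|}{b_i}\sum_{s\in A_i}\|\mathbf g_s-\mathbf g_{A_i}\|^2\le\hat V(A).
$$

Optimality gives $\hat V(T)\le\hat V(A)$. For the last inequality, apply the identity $\sum_{s\in A_i}\|\mathbf z_s-\mathbf z_{A_i}\|^2=\frac1{2|A_i|}\sum_{r,s\in A_i}\|\mathbf z_r-\mathbf z_s\|^2$ to both gradients and features. $\blacksquare$

Theorems 6 and 7 of Liu *et al.* treat the maintained strata as minimizers of $\hat V$. To make this premise explicit, let $\mathcal G$ be the event that all $N$ updates use the ground truth strata, up to labels. When $\mathcal G$ has probability one, the following bounds are their rates.

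**Theorem 6.** *Suppose that at every iterate the hypotheses of Lemma 1 hold, $2R^t<\epsilon^t\le\delta^t$, and $\min_A\hat V^t(A)\le\sigma^2$ for a constant $\sigma$.*

*(a) Let $f$ be convex with $\|\nabla f\|\le M$ on $W$. For $\eta=\|\mathbf w^0-\mathbf w^*\|/\sqrt{N(\sigma^2+M^2)}$,*

$$
\mathbb E\big[(f(\tilde{\mathbf w})-f(\mathbf w^*))\mathbf 1_{\mathcal G}\big]\le\frac{\|\mathbf w^0-\mathbf w^*\|\sqrt{\sigma^2+M^2}}{\sqrt N}.
$$

*(b) Let $W=\mathbb R^d$, let $\nabla f$ be $\gamma$-Lipschitz, and let $\rho>0$. For $\eta=\rho^2/(\gamma(\rho^2+2\sigma^2))$, we have $\mathbb E[\|\nabla f(\tilde{\mathbf w})\|^2\mathbf 1_{\mathcal G}]\le\rho^2$ once*

$$
N\ge4\Big(\frac\gamma{\rho^2}+\frac{2\gamma\sigma^2}{\rho^4}\Big)\big(f(\mathbf w^0)-f(\mathbf w^*)\big).
$$

*Proof.* Define an auxiliary sequence by $\mathbf u^0=\mathbf w^0$ and $\mathbf u^{t+1}=\Pi_W(\mathbf u^t-\eta\mathbf h^t)$. Here $\mathbf h^t$ is the estimate of Algorithm 2 if updates $0,\dots,t$ all use the ground truth strata, and $\mathbf h^t=\nabla f(\mathbf u^t)$ otherwise.

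If the strata entering step $t$ are correct, the test cannot fire, so keeping the batch does not change its distribution. If they become correct through reconstruction, the batch is drawn afresh. In every other case $\mathbf h^t$ is the exact gradient. By Lemma 5, given the past, $\mathbf h^t$ therefore has mean $\nabla f(\mathbf u^t)$ and variance at most $\sigma^2$.

The two sequences agree on $\mathcal G$, and both error measures are nonnegative. It thus suffices to bound their averages along $\mathbf u^t$. We use the standard arguments of Nemirovski *et al.* [2009] and Ghadimi and Lan [2013].

For (a), convexity and nonexpansiveness of $\Pi_W$ give

$$
2\eta\,\mathbb E[f(\mathbf u^t)-f(\mathbf w^*)]\le\mathbb E\|\mathbf u^t-\mathbf w^*\|^2-\mathbb E\|\mathbf u^{t+1}-\mathbf w^*\|^2+\eta^2(\sigma^2+M^2).
$$

Sum over $t$, divide by $2\eta N$, and substitute $\eta$.

For (b), smoothness and $\gamma\eta\le1$ give

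$$
\tfrac\eta2\,\mathbb E\|\nabla f(\mathbf u^t)\|^2\le\mathbb Ef(\mathbf u^t)-\mathbb Ef(\mathbf u^{t+1})+\tfrac12\gamma\eta^2\sigma^2.
$$

The average of $\mathbb E\|\nabla f(\mathbf u^t)\|^2$ is therefore at most $2(f(\mathbf w^0)-f(\mathbf w^*))/(\eta N)+\gamma\eta\sigma^2$. Each term is at most $\rho^2/2$. $\blacksquare$

**Remark.** The indicator in (a) cannot be dropped. Take $W=[0,1]$, $w^0=1$, $k=2$, $f_1(w)=nw$, and $f_s=0$ for $s>1$. Then $M=1$ and $\sigma=0$. Let $n$ and $b$ be even, and start from two strata of equal size. Until index $1$ is drawn, the test does not fire and the iterate does not move. The expected error is thus at least $1-Nb/n$, which exceeds $1/\sqrt N$ when $N\ge2$ and $n$ is large.

## 5 Conclusion

The hypotheses of the stratification theorem for SGD-RS make each cluster narrower than the margin. Once the seed sample meets every cluster, Algorithm 1 places every index it draws correctly, and the only remaining errors are indices it has not yet drawn. Counting them proves the theorem with an exact exponential rate, without any analysis of centroid convergence.
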